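# Beyond the two-level reduction: Rydberg state-to-state transfers in logarithmic time at strong uniform interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-optimal global pulses for $N$ Rydberg-blockaded atoms are usually obtained by first sending the interaction $B$ to infinity, which leaves $N$ two-level systems, and then optimizing. We show that these two steps do not commute. We assume equal pair interactions, a laser amplitude at most $1$ and an unrestricted laser phase. As $B\to\infty$ at fixed $N$, the minimal time converges to that of an explicit control problem on Dicke ladders. In this limit, every state-to-state transfer of the $N$ two-level systems can be performed exactly in time $O(\log N)$, and the gate $C_{N-1}Z$ in time less than $2\pi^2$. In the two-level model, that gate and exact simultaneous excitation both need time $\Omega(\sqrt N)$. We also prove that exact simultaneous excitation and the all-pairs CZ gate need time $\Omega(\sqrt{\log N})$ in the limit.

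## I. Introduction

The duration of a Rydberg operation is limited by the available laser amplitude. Its minimum is usually computed in the blockade limit, where states with two or more Rydberg excitations are discarded. A global laser then drives $N$ independent two-level systems (TLSs) with Rabi frequencies proportional to $\sqrt k$, $k=1,\dots,N$.

Astolfi, Jandura and Pupillo [1] apply the Pontryagin Maximum Principle (PMP) to this model. They derive it from a Hamiltonian with equal pair interactions $B$, bound the amplitude and leave the phase free. For $N=2$ they show that the detuning of a normal extremal moves in a quartic potential, and they recover the durations $4.875$ for simultaneous excitation and $7.612$ for the CZ gate [2,3]. For $N=3$, the numerical optimum is $16.4$ for $C_2Z$ [2], and $10.83$ for a variant conjugated by global bit flips [4,5].

In this work we ask how far such times can be lowered in the Hamiltonian from which the TLSs were derived, however large $B$ is. Under the same assumptions on the interaction and the laser, we obtain four results.

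(a) As $B\to\infty$ at fixed $N$, the minimal time converges to that of a *ladder model*, whose controls are the Fourier coefficients of a function bounded by one. The TLS time remains an asymptotic lower bound for pulses of total variation $o(B)$.

(b) In the ladder model, the time of $C_{N-1}Z$ lies between $4$ and $2\pi^2$. An explicit pulse beats every TLS pulse for each $N\ge3$. For $C_2Z$ it lasts less than $10.40$.

(c) Exact simultaneous excitation and the all-pairs CZ gate need time $\Omega(\sqrt N)$ in the TLS model and $\Omega(\sqrt{\log N})$ in the ladder model.

(d) In the ladder model, every state-to-state transfer of the $N$ TLSs from their ground states, phases included, can be performed exactly in time $O(\log N)$. This is the main result.

Resonant excitation of several interacting atoms is known as antiblockade, and multi-qubit gates that use finite interactions have been proposed before [6]. The closest work is that of Wu *et al.* [7], who activate the transitions of a Dicke ladder with a multi-harmonic global field. Operations on selected Dicke states also appear in [8]. Fast multi-controlled gates are known with programmable interactions and ancillas [9]. Our contribution is the bounds on the minimal time when a single bounded field must steer all $N$ ladders at once.

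Several tools are borrowed. Result (a) is a version of the averaging principle of Bombrun and Pomet [10]; see also [11]. The lower bounds adapt the overlap and polynomial methods of query complexity [12]. The construction for (d) uses composite pulses [13,14], complex Riesz products [15] and amplitude amplification [16].

Section II sets up the model and the targets. Section III identifies the limit $B\to\infty$. Section IV proves the bounds, and Appendix A constructs the composite pulses.

## II. From finite blockade to independent Dicke ladders

### A. Hamiltonian

We start from the Hamiltonian of [1] with equal interactions,

$$
H=\frac12\sum_a\big(w(t)|1_a\rangle\langle r_a|+\mathrm{h.c.}\big)+B\sum_{a<b}|r_ar_b\rangle\langle r_ar_b| .
$$

The pulse $w=\Omega e^{i\varphi}$ is measurable, and $|w|\le1$.

Suppose that $k$ atoms are coupled to the laser. They may be the atoms in state $|1\rangle$ of a computational basis state, or an isolated cluster. Their state $\psi_k$ stays in the span of the Dicke states $|j\rangle$ with $j=0,\dots,k$ Rydberg excitations. We call this space *sector* $k$, and the link between levels $j-1$ and $j$ *transition* $j$. Sector $0$ does not evolve.

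Level $j$ has energy $Bj(j-1)/2$. In the frame rotating with these energies, the Hamiltonian of sector $k$ is

$$
L_k(c)=\frac12\sum_{j=1}^k\omega_{k,j}\big(c_j|j-1\rangle\langle j|+\mathrm{h.c.}\big),\qquad \omega_{k,j}=\sqrt{j(k+1-j)}, \tag{1}
$$

with

$$
c_j(t)=w(t)e^{-i(j-1)Bt}. \tag{2}
$$

This change of frame is exact and acts trivially on levels $0$ and $1$. Note that $\|L_k(c)\|\le\max_j\omega_{k,j}|c_j|$. The **TLS model** replaces Eq. (2) by $c=(w,0,\dots,0)$.

### B. Targets

Every sector starts in $|0\rangle$. A *target* $\mathcal N$ is a nonempty closed set of tuples $(\psi_1,\dots,\psi_N)$ of unit vectors in $\operatorname{span}\{|0\rangle,|1\rangle\}$. We use three examples, in which $\theta$ is a free single-qubit phase.

- **Case (i)**, simultaneous excitation: each $\psi_k$ is a multiple of $|1\rangle$.
- **Case (ii)**, the gate $C_{N-1}Z$: $\psi_k=e^{ik\theta}|0\rangle$ for $k<N$, and $\psi_N=-e^{iN\theta}|0\rangle$.
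- **Case (iii)**, a CZ gate on every pair: $\psi_k=e^{ik\theta}(-1)^{k(k-1)/2}|0\rangle$. This gate is used to prepare GHZ states [17].

For $N=2$ these reduce to the two cases of [1].

## III. Optimal control in the strong-interaction limit

For a $2\pi$-periodic function $f$, let $\hat f(j)=\frac1{2\pi}\int_0^{2\pi}f(\alpha)e^{-ij\alpha}d\alpha$. The **ladder model** is Eq. (1) with measurable controls taking values in

$$
\mathcal C=\big\{(\hat f(1),\dots,\hat f(N)):\ \|f\|_\infty\le1\big\}.
$$

This set is compact and convex, with support function

$$
\max_{c\in\mathcal C}\operatorname{Re}\sum_j\bar\lambda_jc_j=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_j\lambda_je^{ij\alpha}\Big|\,d\alpha . \tag{3}
$$

Every $c\in\mathcal C$ satisfies $\sum_j|c_j|^2\le1$. Taking $f=ue^{ij\alpha}$ shows that any single transition can be driven with any amplitude $|u|\le1$. The control $-c(T-t)$ undoes the control $c(t)$.

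We write $T_B$, $T_{\rm TLS}$ and $T_{\rm lad}$ for the infimum of the times in which $\mathcal N$ is reached exactly in the three models. Clearly $T_{\rm lad}\le T_{\rm TLS}$.

**Theorem 1.** *For fixed $N$ and any target,*

$$
\lim_{B\to\infty}T_B=T_{\rm lad}.
$$

*Moreover, if $B_n\to\infty$ and pulses of total variation $o(B_n)$ reach the target in times $T_n$, then $\liminf T_n\ge T_{\rm TLS}$.*

*Proof.* Let $c,c'$ be controls on $[0,T]$ with components bounded by one. In each sector their propagators satisfy

$$
\|U(T)-U'(T)\|\le N(1+2NT)\max_{j,t}\Big|\int_0^t(c_j-c_j')\Big|. \tag{4}
$$

This follows by integrating by parts in $U'(T)^\dagger U(T)-I=-i\int_0^TU'^\dagger L_k(c-c')U\,dt$.

*Lower bound.* Take $B_n\to\infty$ and pulses that reach $\mathcal N$ in times $T_n\to T$, extended by zero. Along a subsequence, the controls (2) converge weak-$*$ to some $c$. Their primitives converge uniformly, so by Eq. (4) the control $c$ reaches $\mathcal N$ at time $T$.

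For each $\lambda\in\mathbb C^N$, the controls (2) obey

$$
\operatorname{Re}\sum_j\bar\lambda_jc_j(t)\le\Big|\sum_j\lambda_je^{ijB_nt}\Big|.
$$

The right side converges weak-$*$ to the constant (3). Using a countable dense set of $\lambda$, we find that the limit control lies in $\mathcal C$ almost everywhere. Hence $T\ge T_{\rm lad}$.

For $j\ge2$, the primitive of (2) is bounded by $(2+\operatorname{Var}w)/B$. If the total variations are $o(B_n)$, the limit is therefore a TLS control. This proves the last assertion.

*Upper bound.* Consider first a ladder control with $n$ constant pieces. On a piece where $c_j=\hat f(j)$, set $w(t)=e^{-iBt}f(Bt)$. Then (2) differs from $c_j$ by a function with period $2\pi/B$, mean zero and modulus at most $2$. By Eq. (4), the propagators differ by at most

$$
2\pi nN(1+2NT)/B. \tag{5}
$$

We now remove this error. All propagators lie in $\mathcal G=\prod_{k=1}^NSU(k+1)$. The Lie algebra generated by single-transition controls projects onto each $\mathfrak{su}(k+1)$. These algebras are simple and pairwise non-isomorphic, so by Goursat's lemma it is the whole Lie algebra of $\mathcal G$.

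We use the standard lemma behind the Chow–Rashevskii theorem [18]. For a bracket-generating family there are members $X_1,\dots,X_d$, with $d=\dim\mathcal G$, and an arbitrarily small $s^*\in\mathbb R^d$ at which $\Phi(s)=e^{s_dX_d}\cdots e^{s_1X_1}$ is a local diffeomorphism.

Let a ladder control reach $\mathcal N$ in time $T$ with propagator $U$, and let $\eta>0$. For $s$ in a small closed ball around a sufficiently small $s^*$, the element $\Phi(s^*)^{-1}\Phi(s)U$ is reached in time $T+\eta$. The added pieces have fixed lengths and amplitudes continuous in $s$. This map sends the ball diffeomorphically onto a neighbourhood of $U$. By Brouwer's theorem, every continuous map sufficiently close to it also takes the value $U$.

Replace the original control by its averages on a fine partition, and realize all pieces by pulses $w$ as above. By Eqs. (4) and (5), this gives such a map for all large $B$. Thus $\limsup T_B\le T+\eta$. ∎

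The PMP cannot detect the difference between $T_{\rm TLS}$ and $T_{\rm lad}$. If all states and costates are supported on levels $0$ and $1$, the pseudo-Hamiltonian does not depend on $c_2,\dots,c_N$. Every extremal of [1] is therefore also an extremal of the ladder model.

## IV. The ladder approach

### A. A speed limit for neighbouring sectors

Define a contraction $E_k$ from sector $k$ to sector $k-1$ by $E_k|j\rangle=\sqrt{1-j/k}\,|j\rangle$, and set

$$
z_k(t)=\langle\psi_{k-1}(t)|E_k\psi_k(t)\rangle,\qquad \mu_k(t)=\max_{j\le k}|c_j(t)|\sqrt{j/k}.
$$

Initially $z_k=1$.

**Lemma 1.** *If all $|c_j|\le1$, then $2|\dot z_k|\le\mu_k$ and $4|\dot z_k|^2+|z_k|^2\le1$.*

*Proof.* From Eq. (1), the raising terms in $E_kL_k-L_{k-1}E_k$ cancel, and

$$
(E_kL_k-L_{k-1}E_k)|j\rangle=\tfrac12c_j\sqrt{j/k}\,|j-1\rangle .
$$

This gives the first bound. It also gives

$$
4|\dot z_k|^2\le\sum_j\frac jk|\langle j|\psi_k\rangle|^2=1-\|E_k\psi_k\|^2\le1-|z_k|^2. \qquad ∎
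$$

On transition $1$, sectors $k-1$ and $k$ thus separate at a rate of order at most $k^{-1/2}$. High transitions allow a rate of order one, and the constructions below exploit this.

### B. Case (ii): a gate in constant time

Let

$$
S_N=2\pi\sum_{j=1}^N\frac1{\sqrt{j(N+1-j)}}.
$$

The summand is convex in $j$, so the sum is at most the integral over $[\frac12,N+\frac12]$. Hence

$$
S_N\le4\pi\arcsin\frac N{N+1}<2\pi^2. \tag{6}
$$

**Theorem 2.** *In Case (ii), $4\le T_{\rm lad}\le S_N$ for all $N\ge2$. For $N\ge3$,*

$$
T_{\rm TLS}\ge3.4\big(\sqrt N+\sqrt{N-1}\big)>S_N. \tag{7}
$$

*For $N=2$ with $\theta$ fixed to $0$, one has $T_{\rm lad}\le2\sqrt2\,\pi$ and $T_{\rm TLS}\ge2(1+\sqrt2)\pi$.*

*Proof. The pulse.* Drive transitions $j=1,\dots,N-1$ in turn at full amplitude, each for time $\pi/\omega_{N,j}$. Then drive transition $N$ for time $2\pi/\omega_{N,N}$, and undo the first part. The total time is $S_N$.

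Sector $N$ climbs to level $N-1$, acquires a sign and returns. A sector $k<N$ has no transition $N$, so the first and last parts cancel exactly. This is Case (ii) with $\theta=0$.

*The ladder lower bound.* At the final time, $z_{N-1}=e^{i\theta}$ and $z_N=-e^{i\theta}$. One of these two functions, written $x+iy$, ends with $x\le0$. By Lemma 1,

$$
T\ge\int_0^T4\big(|x\dot x|+|y\dot y|\big)dt\ge2\big(1+x(T)^2\big)+2y(T)^2=4 .
$$

*The TLS lower bounds.* Let $U_\omega(t,s)$ be the propagator of $\frac\omega2(w|0\rangle\langle1|+\mathrm{h.c.})$ for real $\omega$. Duhamel's formula gives $\|\partial_\omega^nU_\omega(t,s)\|\le(|t-s|/2)^n$. The curve

$$
\gamma(\omega)=e^{-i(N-1)\theta}U_\omega(T,0)|0\rangle
$$

therefore moves on the unit sphere with speed at most $T/2$. For $N=2$ and $\theta=0$, the points $\gamma(1)$ and $\gamma(\sqrt2)$ are antipodal. Hence $T(\sqrt2-1)/2\ge\pi$, as claimed.

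Now let $N\ge3$. Replacing $w$ by $-\bar w$ conjugates the states, so we may assume $0\le\theta\le\pi$. Put

$$
\omega_-=\sqrt{N-2},\quad\omega_0=\sqrt{N-1},\quad\omega_+=\sqrt N,\quad x_\pm=\tfrac T2|\omega_\pm-\omega_0| .
$$

Then $\gamma(\omega_0)=|0\rangle$ and $\gamma(\omega_\pm)=e^{-i\vartheta_\pm}|0\rangle$, where $\vartheta_-=\theta$ and $\vartheta_+=\pi-\theta$. The speed bound gives $\vartheta_\pm\le x_\pm$.

Define

$$
y_\pm(\omega)=e^{-i(N-1)\theta}U_\omega(T/2,0)|0\rangle-U_\omega(T/2,T)\gamma(\omega_\pm).
$$

These functions satisfy $\|y_\pm\|=\|\gamma-\gamma(\omega_\pm)\|$ and $\|y_\pm''\|\le T^2/8$. Write $\langle0|\gamma'(\omega_0)\rangle=iv$, where $v$ is real. The derivative of $\|y_\pm\|^2$ at $\omega_0$ equals $2v\sin\vartheta_\pm$.

Choose the sign for which $(\omega_\pm-\omega_0)v\ge0$. Since $y_\pm(\omega_\pm)=0$, Taylor's formula gives, for this sign,

$$
2\sin\frac{\vartheta_\pm}2=\|y_\pm(\omega_0)\|\le\|y_\pm(\omega_0)+(\omega_\pm-\omega_0)y_\pm'(\omega_0)\|\le\frac{x_\pm^2}4. \tag{8}
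$$

Suppose that $x_+\le1.7$. The ratio $x_-/x_+$ is largest at $N=3$, where it is below $1.304$, so $x_-<2.22$. It follows that $\vartheta_->1.44$ and $\vartheta_+>0.92$. But

$$
8\sin0.72>5.2>2.22^2,\qquad 8\sin0.46>3.5>1.7^2,
$$

so Eq. (8) fails for both signs. Thus $x_+>1.7$, which proves the first inequality in Eq. (7).

For $N=3,4,5,9$, that lower bound exceeds $10.69$, $12.6$, $14.4$ and $19.8$ respectively, and it increases with $N$. On the other hand, $S_3<10.40$ and $S_4<11.5$. Equation (6) gives $S_N<13.8$ for $N\le8$ and $S_N<19.74$ for all $N$. This proves the second inequality. ∎

At finite $B$ this pulse has constant amplitude and the staircase detuning $0,B,\dots,(N-1)B,\dots,B,0$. Its error is bounded by Eq. (5) with $n=2N-1$. Theorem 1 removes that error at a cost in time that vanishes as $B\to\infty$.

### C. Cases (i) and (iii): lower bounds that grow with N

**Theorem 3.** *Let $N\ge2$. In Case (i),*

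$$
T_{\rm TLS}\ge\frac{\sqrt{2N}}e,\qquad T_{\rm lad}\ge\frac{\sqrt{\log_2N}}e .
$$

*In Case (iii), even if an error of norm $1/5$ is allowed in each sector,*

$$
T_{\rm TLS}\ge2\sqrt{N-1},\qquad T_{\rm lad}\ge\sqrt{2\lfloor\log_2N\rfloor}.
$$

*Proof.* In the TLS model, $\mu_k\le k^{-1/2}$. In the ladder model, take indices $k_1,\dots,k_M$ with $k_{m+1}\ge2k_m$. Then

$$
\sum_m\mu_{k_m}^2\le\sum_j|c_j|^2\sum_{m:\,k_m\ge j}\frac j{k_m}\le2 .
$$

By the Cauchy–Schwarz inequality,

$$
\sum_{m=1}^M\int_0^T\mu_{k_m}dt\le T\sqrt{2M}. \tag{9}
$$

It remains to bound the integrals from below.

*Case (i).* Fix $1\le n\le N$, and put $a(k)=\langle0|\psi_k(T)\rangle$ and $\Lambda=n\int_0^T\mu_n\,dt$. For $k\le n$ we have $\int_0^T\|L_k\|dt\le\Lambda$. The Dyson series of $a(k)$, truncated before order $2n$, therefore has error at most $\Lambda^{2n}/(2n)!$.

Each retained term is a closed walk from level $0$ with at most $n-1$ upward steps. It depends on $k$ only through one factor $j(k+1-j)$ for each upward step across transition $j$. Walks that rise above level $k$ may be included, because they contain the vanishing factor with $j=k+1$. The truncated series is thus a polynomial in $k$ of degree less than $n$, and its $n$-th finite difference vanishes.

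Since $a(0)=1$ and $a(1)=\dots=a(n)=0$,

$$
1=\Big|\sum_{k=0}^n(-1)^k\binom nka(k)\Big|\le\frac{2^n\Lambda^{2n}}{(2n)!}\le\Big(\frac{e\Lambda}{\sqrt2\,n}\Big)^{2n}.
$$

Hence $\int_0^T\mu_n\,dt\ge\sqrt2/e$. Take $n=N$ in the TLS model, and use the indices $1,2,4,\dots$ in Eq. (9).

*Case (iii).* The value $z_k(T)$ is within $2/5$ of $(-1)^{k-1}e^{i\theta}$. For all odd $k$ or for all even $k$, it follows that $|z_k(T)-1|\ge\sqrt2-2/5>1$. Lemma 1 gives $\int_0^T\mu_k\,dt\ge2$ for these $k$. Take $k=N-1$ or $k=N$ in the TLS model, and $k_m=2^m-1$ or $k_m=2^m$ in Eq. (9). ∎

The bit-flipped variant of Case (ii) [4,5] has $a(k)=-e^{ik\theta}$ for all $k\ge1$. Its exact TLS time is also $\Omega(\sqrt N)$: apply the argument of Case (i) to $a(k+1)-e^{i\theta}a(k)$. However, two pulses from Lemma 2(b) below approximate it in a time independent of $N$. The bounds for Case (iii) persist at fixed error.

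### D. General cases: every transfer in logarithmic time

**Theorem 4.** *There is an absolute constant $C$ such that $T_{\rm lad}\le C\log N$ for every $N\ge2$ and every target.*

The proof sorts the sectors into $O(\log N)$ groups by size. Each group is lifted to a level where its members can be told apart quickly, and the groups are driven in parallel. This gives an approximate transfer, which we then make exact.

Write

$$
R_j^\phi(\beta)=\exp\big[\beta\big(e^{i\phi}|j\rangle\langle j-1|-\mathrm{h.c.}\big)\big],\qquad R_j=R_j^0 .
$$

The first lemma is proved in Appendix A. Its constants are absolute, and closeness is measured in operator norm.

**Lemma 2.** *Fix a transition $j$, an axis $\phi$ and $0<\delta<1/2$. The following can be done with piecewise constant controls on transition $j$ alone.*

*(a) Suppose that $\beta_k=0$ for $k<j$, and $|\beta_k-\beta_{k-1}|\le\Lambda\sqrt{j/k}$ for $j\le k\le N$. A control of duration $O(\Lambda/\delta)$ is $\delta$-close to $R_j^\phi(\beta_k)$ in every sector. For fixed $\Lambda$, its switching times are fixed and its values depend continuously on $(\beta_k)$.*

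*(b) Let $0<\omega_*\le N$. A control of duration $O(\omega_*^{-1}\log\delta^{-1})$ is $\delta$-close to $R_j(\pi/2)$ in every sector with $\omega_{k,j}\ge\omega_*$.*

The second lemma drives $M$ widely spaced transitions at amplitude of order $M^{-1/2}$ each. Sharing the time among them would give only $1/M$.

**Lemma 3.** *Let $j_1\ge3$, $j_{m+1}\ge3j_m$, $j_M\le N$ and $|u_m|\le1$. There is $c\in\mathcal C$, continuous in $(u_m)$, with $c_{j_m}=u_m/(4\sqrt M)$ for all $m$. It satisfies $c_1=c_2=0$, and $c_j=0$ whenever $|j-j_m|\in\{1,2\}$ for some $m$.*

*Proof.* Take the Riesz product

$$
f(\alpha)=\frac12\prod_{m=1}^M\Big(1+\frac i{\sqrt M}\operatorname{Im}\big(u_me^{ij_m\alpha}\big)\Big).
$$

Then $|f|\le\frac12(1+1/M)^{M/2}<1$. Its frequencies are the sums $\sum_m\epsilon_mj_m$ with $\epsilon_m\in\{0,\pm1\}$. By induction, $j_m-2\sum_{n<m}j_n\ge j_1$. Distinct choices of $(\epsilon_m)$ therefore give frequencies at least $3$ apart, and all claims follow. ∎

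Under this control, the span of levels $j_m-2,\dots,j_m+1$ is invariant and evolves exactly as if only transition $j_m$ were driven. Levels $0$ and $1$ are frozen.

*Proof of Theorem 4.* It suffices to reach an arbitrary tuple $(\psi_1^*,\dots,\psi_N^*)$. We may assume that $N$ is large. Indeed, for fixed $N$ the compact group $\mathcal G$ is covered in finite time, by the Chow–Rashevskii theorem.

Let $\varepsilon$ be a small absolute constant, to be fixed in Step 4. Constants in durations may depend on $\varepsilon$, but those in errors $O(\varepsilon)$ do not. Set $\ell=\lceil\log_2N\rceil$, and let $Y$ be the power of two in $[\ell,2\ell)$. Define

$$
p_0=K_0=0,\qquad p_m=8^m,\quad K_m=\ell^28^m\quad(m\ge1),\qquad q_m=Yp_m .
$$

Let $M\le\ell$ be the largest index with $K_M\le N$. For $0\le m\le M$, *group* $m$ consists of the sectors with $K_m<k<2K_{m+1}$. Each sector $k\ge1$ belongs to one or two groups.

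For $m\ge1$, an *$m$-swap* on transition $j$ is the control of Lemma 2(b) with $\omega_*=\sqrt{jK_m/2}$ and $\delta=\varepsilon/N$. We use it only for $j\le q_m+2\le K_m/2$. It is then accurate in all sectors $k\ge K_m$, and its duration is

$$
O\big(\ell/\sqrt{jK_m}\big)=O\big((8^mj)^{-1/2}\big). \tag{10}
$$

The *pair at $p$* means the two vectors $|p\rangle,|p+1\rangle$. A swap on transition $p+2$ followed by a swap on transition $p+1$ shifts it to $p+1$. Levels below $p$ are untouched.

**Step 1: sorting.** Let $\beta_k^{(m)}$ equal $0$ for $k\le K_m$ and $\pi/2$ for $k\ge2K_m$, and be linear in between. For $m=1,\dots,M$ in turn, put $p=p_{m-1}$ and apply

$$
S^{-1}R_{p+1}(-\beta_k^{(m)})\,R_{p+3}(\beta_k^{(m)})\,S,\qquad S=R_{p+2}(\pi/2).
$$

For $i=0,1$, this maps $|p+i\rangle$ to

$$
\cos\beta_k^{(m)}|p+i\rangle+\sin\beta_k^{(m)}|p+2+i\rangle.
$$

Then shift the new pair from $p+2$ to $p_m$ by $m$-swaps.

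We realize $S$ by an $m$-swap, and $S^{-1}$ by its exact inverse. The two middle rotations come from Lemma 2(a), with $\delta=\varepsilon/\ell$ and $\Lambda=O((8^mK_m)^{-1/2})=O(8^{-m}/\ell)$.

The swaps may be inaccurate for $k<K_m$, but this causes no error. In those sectors the middle rotations are close to the identity, so $S$ cancels. The subsequent shifts act on levels where the ideal state vanishes.

Round $m$ uses $O(8^m)$ swaps on transitions $j\ge8^{m-1}$, so it lasts $O(1)$ by Eq. (10). In all there are $O(N)$ swaps and $O(\ell)$ other rotations. In time $O(\ell)$, and with error $O(\varepsilon)$ in each sector, we obtain

$$
|i\rangle\longmapsto\sum_{m=0}^Ms_m(k)|p_m+i\rangle,\qquad s_m(k)=\cos\beta_k^{(m+1)}\prod_{n=1}^m\sin\beta_k^{(n)} .
$$

Here $\beta_k^{(M+1)}=0$, because $N<K_{M+1}$. We have $\sum_ms_m(k)^2=1$, and $s_m(k)=0$ unless $k$ belongs to group $m$.

**Step 2: lifting in parallel.** For $x=1,2,4,\dots,Y/2$, shift each pair $m\ge1$ from $x8^m$ to $2x8^m$ by $m$-swaps. Pair $m$ needs $2x8^m$ swaps, on transitions in $[x8^m+1,\,2x8^m+1]$. By Eq. (10), this takes time $O(\sqrt x)$ if run alone.

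Any choice of one transition from each of these intervals satisfies the hypothesis of Lemma 3. We can therefore run the $M$ sequences simultaneously, slowed by the factor $4\sqrt M$. A sequence that has finished keeps its last transition, with $u_m=0$. Summing over $x$, the duration is $O(\sqrt{MY})=O(\ell)$.

To bound the error, fix a sector and a group $m\ge1$ containing it. During a swap on transition $j$, the ideal pair lies in levels $j-2,\dots,j+1$, on which the other frequencies have no effect. Each of its $O(N)$ swaps therefore contributes an error of at most $\varepsilon/N$. Earlier errors evolve unitarily and do not grow. The pair at $0$ is frozen.

At most two groups contribute in each sector. The propagator $V$ of Steps 1 and 2 thus satisfies

$$
V|i\rangle=\sum_ms_m(k)|q_m+i\rangle+O(\varepsilon),\qquad i=0,1. \tag{11}
$$

**Step 3: addressing each sector.** Set $\xi_1^*=\psi_1^*$, and $\xi_k^*=-\psi_k^*/2$ for $k\ge2$. For $k\ge2$, let $\mathcal B_k\subset\mathbb C^2$ be the closed ball of radius $\rho$ around $\xi_k^*$. Let $\mathcal B_1$ be the set of unit vectors within distance $\rho$ of $\xi_1^*$. Here $\rho<1/4$ is an absolute constant, chosen below.

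Each $\xi_k\in\mathcal B_k$ is uniquely of the form $\cos\gamma_k\,g_k|1\rangle$, with $0\le\gamma_k<\pi/2$ and $g_k\in SU(2)$ acting on levels $0,1$. Then

$$
g_kR_2(\gamma_k)R_1(\pi/2)|0\rangle=\xi_k+\sin\gamma_k|2\rangle . \tag{12}
$$

Note that $\gamma_1=0$, so sector $1$ needs no level $2$.

The Euler map $\mathcal E(a,b,c)=R_1(a)R_1^{\pi/2}(b)R_1(c)$ is onto $SU(2)$ and is a local diffeomorphism at some point $\mathbf a_0$. Write $g_k=h_k\mathcal E(\mathbf a_k)$, with the constant $h_k\in SU(2)$ chosen so that $\mathbf a_k=\mathbf a_0$ at $\xi_k^*$. For small $\rho$, the angles $\mathbf a_k$ depend continuously on $\xi_k$. By left invariance, this $\rho$ is independent of $\xi_k^*$. Expanding $h_k$ in Euler angles too, we express the operator in Eq. (12) as eight rotations with fixed axes and with bounded angles continuous in $\xi_k$.

For each $m$, perform these rotations on levels $q_m,q_m+1,q_m+2$. Use the angles of $\xi_k$ for $k$ in group $m$, and zero angles otherwise. Lemma 2(a) applies with $\delta=\varepsilon$ and

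$$
\Lambda=O\Big(\sqrt{K_{m+1}/(q_m+1)}\Big)=
\begin{cases}O(\sqrt\ell),&m\ge1,\\ O(\ell),&m=0.\end{cases}
$$

Run the groups $m\ge1$ in parallel by Lemma 3, in time $O(\sqrt{M\ell})=O(\ell)$. The three levels of each group lie in its invariant span. Then run group $0$ alone, in time $O(\ell)$.

Call the resulting propagator $D(\xi)$, and put $G(\xi)=V^{-1}D(\xi)V$. It takes time $O(\ell)$ and is continuous in $\xi=(\xi_k)$. Let $\Pi$ project onto levels $0$ and $1$. Since $\langle i|G|0\rangle$ is the inner product of $V|i\rangle$ with $DV|0\rangle$, Eqs. (11) and (12) give

$$
\Pi G(\xi)|0\rangle=\xi_k+O(\varepsilon)\quad\text{in sector }k, \tag{13}
$$

uniformly in $k$ and $\xi$.

**Step 4: exactness.** Let $\Psi(\xi)$ be the tuple of left sides of Eq. (13). Its first component is a unit vector close to $\xi_1^*$. For that component, use the orthogonal projection onto the tangent space at $\xi_1^*$ as a coordinate. Then $\prod_k\mathcal B_k$ is a product of Euclidean balls.

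Fix $\varepsilon$ small compared with $\rho$. By Eq. (13), the map $\xi\mapsto\xi^*+\xi-\Psi(\xi)$ sends this product into itself. Brouwer's theorem gives a point with $\Psi(\xi)=\xi^*$. Let $G$ be the corresponding propagator, and set $v=G|0\rangle$.

Put $Z_0=2|0\rangle\langle0|-I$ and $Z_1=2\Pi-I$. Then

$$
GZ_0G^{-1}Z_1G|0\rangle=2\langle v|Z_1v\rangle v-Z_1v. \tag{14}
$$

In sector $1$ this equals $v=\psi_1^*$. For $k\ge2$ we have $\langle v|Z_1v\rangle=-1/2$, so it equals $-2\Pi v=\psi_k^*$.

The reflections cost no time. Both fix $|0\rangle$, so the left side of Eq. (14) equals

$$
G\,(Z_0G^{-1}Z_0)\,(Z_0Z_1GZ_1Z_0)|0\rangle .
$$

Conjugation by $Z_0$ reverses the sign of $c_1$, and conjugation by $Z_1$ reverses that of $c_2$. At every instant our control either drives a single transition or has $c_1=c_2=0$. The conjugated controls therefore lie in $\mathcal C$. The target is reached exactly in three times the duration of $G$. ∎

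The control just constructed has $O(N\log^2N)$ constant pieces, since the composite pulses of Appendix A have steps of length $\pi/(2N)$. By Eq. (5), its direct realization at finite $B$ has error $O(N^3\log^3N/B)$. An interaction polynomial in $N$ is therefore enough for a small error.

## V. Conclusion

With equal interactions and a free laser phase, the two-level reduction can overestimate the limiting minimal time by an unbounded factor. As $B\to\infty$, the time of $C_{N-1}Z$ is $\Theta(1)$, and the worst-case time of a state-to-state transfer lies between $\Omega(\sqrt{\log N})$ and $O(\log N)$. Both are $\Omega(\sqrt N)$ in the reduced model.

These results concern duration in the idealized Hamiltonian. The pulses need detunings that are multiples of $B$, so they are sensitive to its value. They also populate highly excited Dicke states, and we make no claim about decay errors. Equal isotropic van der Waals interactions occur on an equilateral triangle or a regular tetrahedron, and are an idealization for larger $N$.

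Two questions remain open. One is the exact order of the worst-case time. The other is whether the two-atom values $4.875$ and $7.612$, with final phases free as in [1], remain optimal in the ladder model.

## Appendix A: Proof of Lemma 2

We follow the synthesis of [13,14], keeping track of continuity. On levels $j-1,j$, the Hamiltonian is $\frac\omega2(u|j-1\rangle\langle j|+\mathrm{h.c.})$, with $\omega=\omega_{k,j}\in[0,N]$. A common phase shift of $u$ changes the axis, so it suffices to approximate $e^{i\beta\sigma_x}$.

Let $\beta(\omega)$ be a bounded measurable real function on $[0,N]$ with $\beta(0)=0$. Extend it to be odd and symmetric about $N$, so that it has period $4N$. For $\tau>0$ and an integer $n\ge2$, let $\kappa$ be the probability density proportional to

$$
\Big(\frac{\sin(\tau s/4n)}{\tau s/4n}\Big)^{2n}.
$$

Its Fourier transform is supported in $[-\tau/2,\tau/2]$. Put

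$$
\eta=\frac{\delta^2}{16},\qquad h=\frac\pi{2N},\qquad z=e^{ih\omega/2},\qquad d=2\Big\lfloor\frac\tau{2h}\Big\rfloor .
$$

Then $F=(1-\eta)\,\kappa*e^{i\beta}$ is an even Laurent polynomial in $z$ of degree at most $d$. Its coefficients are real, and $|F|<1$ on the unit circle.

*Completion.* By the Fejér–Riesz theorem, $1-|F|^2=|Q(z^2)|^2$ for a unique polynomial $Q$ of degree at most $d$ with $Q(0)>0$ and no zeros in the closed unit disk. Uniqueness makes its coefficients real. The Schwarz integral formula for $\log Q$ shows that it depends continuously on $F$. Put $A=z^{-d}Q(z^2)$ and

$$
\widetilde U=\operatorname{Re}F+i\operatorname{Im}F\,\sigma_x+i\operatorname{Im}A\,\sigma_y+i\operatorname{Re}A\,\sigma_z=\sum_rC_rz^r .
$$

This function takes values in $SU(2)$ and satisfies $\widetilde U(1/z)=\sigma_z\widetilde U(z)\sigma_z$. It contains only powers with the parity of $d$. Its degree is exactly $d$, because $Q(0)\ne0$.

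*Factorization.* Suppose $d>0$. Unitarity gives $C_dC_{-d}^\dagger=0$, and the symmetry gives $C_{-d}=\sigma_zC_d\sigma_z$. Hence $P=C_d^\dagger C_d/\operatorname{tr}(C_d^\dagger C_d)$ is a rank-one projector with

$$
\sigma_zP\sigma_z=I-P,\qquad C_d(I-P)=C_{-d}P=0 .
$$

The matrix $2P-I$ is off-diagonal, so $W=zP+z^{-1}(I-P)$ is the propagator of a constant control with $|u|=1$ and duration $h$. The product $\widetilde UW^{-1}$ has the same properties as $\widetilde U$, with degree exactly $d-1$.

Iterating gives $\widetilde U=\widetilde U|_{\omega=0}\,W_d\cdots W_1$, with every factor continuous in $F$. The control $W_d\cdots W_1$ lasts $dh\le\tau$.

*Error.* We have

$$
\|\widetilde U-e^{i\beta\sigma_x}\|^2=2-2\operatorname{Re}(Fe^{-i\beta})\le\mathsf e(\omega)^2,
$$

where

$$
\mathsf e(\omega)^2=2\eta+\int\kappa(s)\big|e^{i\beta(\omega-s)}-e^{i\beta(\omega)}\big|^2ds .
$$

The control therefore has error at most $\mathsf e(\omega)+\mathsf e(0)$.

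For (a), interpolate the values $\beta_k$ linearly at the nodes $\omega_{k,j}$, starting from $\omega_{j-1,j}=0$, and continue by a constant up to $N$. Since

$$
\omega_{k,j}-\omega_{k-1,j}=\frac j{\omega_{k,j}+\omega_{k-1,j}}\ge\frac12\sqrt{j/k},
$$

this function is $2\Lambda$-Lipschitz. With $n=2$ we have $\int s^2\kappa=O(\tau^{-2})$, so $\mathsf e^2\le2\eta+O(\Lambda^2/\tau^2)$. A duration $\tau=O(\Lambda/\delta)$ suffices.

For (b), let $\beta=0$ on $[0,\omega_*/2]$ and $\beta=\pi/2$ on $(\omega_*/2,N]$. Take $\tau=16n/\omega_*$. We have $(\sin x/x)^2\ge1/2$ for $|x|\le1$, and $(\sin x/x)^2\le x^{-2}$ everywhere. The mass of $\kappa$ on $|s|\ge\omega_*/2$ is therefore at most $2^{1-n}$. Hence $\mathsf e^2\le2\eta+2^{3-n}$ at $0$ and on $[\omega_*,N]$, and $n=O(\log\delta^{-1})$ suffices. ∎

## References

[1] F. Astolfi, S. Jandura and G. Pupillo, *Pontryagin Maximum Principle for Rydberg-blockaded state-to-state transfers: A semi-analytic approach*, arXiv:2512.13549.

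[2] S. Jandura and G. Pupillo, Quantum **6**, 712 (2022).

[3] C. Fromonteil, R. Tricarico, F. Cesa and H. Pichler, *Hamilton-Jacobi-Bellman equations for Rydberg-blockade processes*, arXiv:2402.12956.

[4] S. J. Evered *et al.*, Nature **622**, 268 (2023).

[5] D. F. Locher *et al.*, *Multiqubit Rydberg gates for quantum error correction*, arXiv:2512.00843.

[6] Y. He *et al.*, arXiv:2010.14704; S. Ray and S. S. Rej, arXiv:2611.24078.

[7] J.-L. Wu *et al.*, *Cascaded Rydberg antiblockade: Multi-atom excitation dynamics and entanglement*, arXiv:2606.08536.

[8] M. Lutz, R. Trivedi and J. I. Cirac, arXiv:2609.40162.

[9] S. Bravyi, D. Maslov and Y. Nam, arXiv:2207.08691; C. Yin, arXiv:2509.25345.

[10] A. Bombrun and J.-B. Pomet, *The averaged control system of fast oscillating control systems*, arXiv:1112.0983.

[11] T. Chambrion, *Periodic excitations of bilinear quantum systems*, arXiv:1103.1130.

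[12] E. Farhi and S. Gutmann, Phys. Rev. A **57**, 2403 (1998); R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, J. ACM **48**, 778 (2001).

[13] G. H. Low, T. J. Yoder and I. L. Chuang, Phys. Rev. X **6**, 041067 (2016).

[14] J. Haah, Quantum **3**, 190 (2019).

[15] R. Salem and A. Zygmund, *On a theorem of Banach*, Proc. Natl. Acad. Sci. USA **33**, 293 (1947).

[16] G. Brassard, P. Høyer, M. Mosca and A. Tapp, Contemp. Math. **305**, 53 (2002).

[17] A. Cao *et al.*, Nature **634**, 315 (2024).

[18] A. Agrachev, D. Barilari and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry* (Cambridge University Press, 2019), Sec. 3.2.
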